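\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm,url}
\usepackage[round]{natbib}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mZ}{\bm{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{prop}{Proposition}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}

\title{Oblivious Features, One Coordinate at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the oblivious features which Gr\"unew\"alder and Khaleghi introduced for fair learning with kernels. Their main theorem identifies the unique best approximation of a Hilbert-space-valued random variable under a relaxed independence constraint. We prove this theorem in full generality by conditioning a product of two real random variables and summing the result with Parseval's identity. The proof needs no approximation by simple functions and no theory of projections in spaces of vector-valued functions. It also shows that the same features are optimal for each predictor separately. We complement it with short proofs of the accompanying dependence bound, for which we obtain smaller constants, and of the accompanying estimation rates, from which we remove the Donsker assumptions.
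\end{abstract}

\section{Introduction}
A predictor fitted to past decisions can reproduce the prejudices behind them. Deleting the sensitive attribute from the data is no remedy when other attributes, such as an address, carry the same information. One response is to modify the features before a predictor is trained, see, e.g., \citet{DON18,MAD18}.

\citet{GK21}, henceforth GK,\footnote{Numbers of propositions and appendices in GK refer to the arXiv version.} carry this out for kernel methods. Given non-sensitive features $X$, sensitive features $S$ and a feature map $\phi$ into a Hilbert space $\cH$, they propose the \emph{oblivious features}
\[
\mZ=\phi(X)-E^S\phi(X)+E\phi(X),
\]
where $E^S$ denotes conditional expectation given $S$. Their main theorem (GK, Proposition~4) says that, among the random variables satisfying a constraint called $\cH$-independence, $\mZ$ is the unique one closest to $\phi(X)$ in mean square. This note is concerned with the following question.
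\begin{center}
\emph{How much probability theory in Hilbert spaces is needed\\ to prove that the oblivious features are optimal?}
\end{center}
It is instructive to begin on the real line. There the constraint on a candidate $z'$ says that $E^Sz'$ is constant, and the proposed approximation of a variable $y$ is $z=y-E^Sy+Ey$. Now $y-z$ is a centered function of $S$, while $E^S(z-z')$ is constant. Conditioning on $S$ shows that $(y-z)(z-z')$ has mean zero, so that
\[
E(y-z')^2=E(y-z)^2+E(z-z')^2 .
\]
Every term here is non-negative. The identity can therefore be summed over the coordinates of an orthonormal basis, and this proves the theorem.

\paragraph{Contributions.}
Proposition~\ref{prop:main} records the outcome of this argument. It contains the theorem of GK, with uniqueness, for arbitrary $S$, arbitrary square-integrable features and $\cH$ of any dimension. The only tools are scalar conditional expectations and Parseval's identity. These tools also construct $E^S\phi(X)$, so no part of the vector-valued theory is taken for granted.

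GK support their theorem with two further groups of results, and we simplify these as well. Their bound on the dependence between $\mZ$ and $S$ (GK, Propositions~1 and~2) follows from the same conditioning step and an explicit choice of nearest points; see Propositions~\ref{prop:select} and~\ref{prop:dep}. Their two rates for estimating $E^S\phi(X)$ (GK, Propositions~5 and~6) follow from one variance calculation, Proposition~\ref{prop:est}. For $[0,1]^d$-valued $S$ this calculation also shows that a finer partition improves their rate $n^{-1/(2d+2)}$ to $n^{-1/(d+2)}$. The proof of the main theorem is independent of these additional results.

\paragraph{Related Work.}
The proof in GK is the closest to ours, and it ends with the same Pythagorean identity. To reach it, GK establish two inner-product relations in the space of square-integrable $\cH$-valued variables. One comes from approximating $E^S\phi(X)$ by simple functions (their Appendix~C.4). The other rests on a rule for pulling a random vector out of a conditional expectation, which takes a second approximation, with a dominating bound, and the conditional dominated convergence theorem (their Appendix~B.1). The standard way to abbreviate this, to which GK allude, is to say that $E^S-E$ is an orthogonal projection whose kernel is the feasible set. That formulation presupposes that the vector-valued $E^S$ is self-adjoint, which is what the pull-out rule supplies. Our proof uses neither relation and does not need self-adjointness. We treat the difference of two feasible variables as a single feasible variable, and we leave the real line only after the cross term has vanished.

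The ingredients are classical. Testing a vector-valued conditional expectation against fixed vectors is known as scalarization \citep{PIS16}, and GK use it for basic properties. In finite dimensions, \citet{BEL23b} finds the nearest random vector uncorrelated with a given label vector by orthogonal projection, coordinate by coordinate. For categorical $S$ this is the finite-dimensional case of the theorem. That a single edit can be optimal for all quadratic losses at once is emphasized by \citet{BEL23}. The scalar constraint is called mean parity by \citet{WEI23}, who solve a regression problem under it when $S$ takes finitely many values. Approximation under full independence is a different problem, which \citet{DM22} treat by optimal transport.

Two devices in our additional results are borrowed. Choosing the least point of a Cantor parametrization is a classical way to construct Borel cross-sections, see \citet[Chapter~I]{PAR67}. The variance calculation is the textbook analysis of partitioning estimates \citep[Chapter~4]{GKKW02}, carried out in $\cH$. GK rely instead on hyperspace selection theorems and on the empirical-process bounds of \citet{SG18}.

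\paragraph{Organization.}
Section~\ref{sec:pre} fixes notation and Section~\ref{sec:prob} states the problem. Section~\ref{sec:dep} contains the dependence bound, Section~\ref{sec:best} the main theorem, and Section~\ref{sec:est} the estimation rates. Proofs are collected in the appendices. For the main theorem alone it suffices to read Section~\ref{sec:pre}, Section~\ref{sec:prob} up to \eqref{eq:const}, Section~\ref{sec:best} and Appendix~\ref{app:main}.

\section{Preliminaries}\label{sec:pre}
All random variables live on a probability space $(\Omega,\mathcal A,P)$, and $\chi A$ is the indicator of a set $A$. The features $X$ and $S$ take values in measurable spaces $\mathbb X$ and $\mathbb S$. We write $\cH$ for a real Hilbert space. Whenever $\phi$ appears, $\cH$ is the reproducing kernel Hilbert space of a kernel $k$ on $\mathbb X$ and $\phi(x)=k(x,\cdot)$, so that $\langle h,\phi(x)\rangle=h(x)$. Like GK, we take $\cH$ to be separable, and we fix an orthonormal basis $(e_j)$. This loses nothing, since finitely many Bochner-measurable variables always take their values in a common separable closed subspace.

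\paragraph{Square-integrable variables.}
Let $\cL^2(\cH)$ be the set of measurable $\mY:\Omega\to\cH$ with $\|\mY\|_2^2:=E\|\mY\|^2<\infty$, and let $\cL^2=\cL^2(\mathbb R)$. As in GK, $\phi(X)$ is assumed to lie in $\cL^2(\cH)$. Taking expectations in Parseval's identity, whose terms are non-negative, gives
\begin{equation}\label{eq:parseval}
E\|\mY\|^2=\sum_j E\langle e_j,\mY\rangle^2 .
\end{equation}

\paragraph{Conditional Expectation.}
For $v\in\cL^2$ we write $E^Sv=E(v\mid\sigma(S))$. If $u\in\cL^2$ is $\sigma(S)$-measurable with $Eu=0$, and if $E^Sv$ is almost surely constant, then
\begin{equation}\label{eq:key}
E(uv)=E(u\,E^Sv)=0 .
\end{equation}
For $\mY\in\cL^2(\cH)$, the mean $E\mY\in\cH$ and the conditional expectation $E^S\mY\in\cL^2(\cH)$ are characterized by
\begin{equation}\label{eq:scalar}
\langle h,E\mY\rangle=E\langle h,\mY\rangle,\qquad
\langle h,E^S\mY\rangle=E^S\langle h,\mY\rangle\ \text{ a.s.},\qquad h\in\cH .
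\end{equation}
This can be taken as their definition; existence and uniqueness are checked in Appendix~\ref{app:exist}.

\section{Problem Formulation}\label{sec:prob}
The following constraint and optimization problem are those of GK.

\begin{defn}[$\cH$-Independence]
A variable $\mZ\in\cL^2(\cH)$ is $\cH$-independent of $S$ if
$E(\langle h,\mZ\rangle\, g(S))=E\langle h,\mZ\rangle\, Eg(S)$
whenever $h\in\cH$ and $g:\mathbb S\to\mathbb R$ is bounded and measurable.
\end{defn}

\begin{prob}\label{prob:main}
Given $\mY\in\cL^2(\cH)$, for instance $\mY=\phi(X)$, minimize $\|\mY-\mZ'\|_2$ over all $\mZ'\in\cL^2(\cH)$ that are $\cH$-independent of $S$.
\end{prob}

The equation in the definition is exactly what it means for the constant $E\langle h,\mZ\rangle$ to be a version of $E^S\langle h,\mZ\rangle$. Thus,
\begin{equation}\label{eq:const}
\mZ\text{ is $\cH$-independent of }S
\iff
E^S\langle h,\mZ\rangle\text{ is a.s.\ constant for each }h\in\cH .
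\end{equation}

\paragraph{Nearest points in the image of $\phi$.}
To compare $\cH$-independence with ordinary independence, GK move a translate $\mZ+h^*$, $h^*\in\cH$, to a nearest point of $\cM=\phi[\mathbb X]$. The size of this move is
\[
\delta=\bigl(E\dist(\mZ+h^*,\cM)^2\bigr)^{1/2}.
\]
Nearest points need not be unique, so ties have to be broken measurably. We label the points of $\cM$ by real numbers and take the smallest label.

\begin{prop}\label{prop:select}
Let $\mathbb X$ be compact, with its Borel $\sigma$-algebra, and let $k$ be continuous and strictly positive definite. For all $\mZ\in\cL^2(\cH)$ and $h^*\in\cH$ there is a $\sigma(\mZ)$-measurable $W:\Omega\to\mathbb X$ with $\phi(W)\in\cL^2(\cH)$ and $\|\mZ+h^*-\phi(W)\|_2=\delta$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:select}.
\end{proof}

\section{Bounding the remaining dependence}\label{sec:dep}
For $B\in\sigma(S)$, the quantity $P(A\cap B)-P(A)P(B)$ is the covariance of $\chi A$ and $\chi B$. If $\mZ$ is $\cH$-independent of $S$, then by \eqref{eq:key} this covariance does not change when $\langle f,\mZ+h^*\rangle$ is subtracted from $\chi A$. Estimating what is left gives the next bound.

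\begin{prop}\label{prop:dep}
Let $\mZ$ be $\cH$-independent of $S$, and let $W$ be any variable with the properties in Proposition~\ref{prop:select}. For all $A\in\mathcal A$, $B\in\sigma(S)$ and $C\in\sigma(W)$,
\[
|P(A\cap B)-P(A)P(B)|\le P(A\triangle C)+\frac12\inf_{f\in\cH}\bigl(\|\chi C-f(W)\|_2+\delta\|f\|\bigr).
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:dep}.
\end{proof}

GK express their bounds through $\psi(D)=\inf_f\,(2\|\chi D(W)-f(W)\|_2+\delta\|f\|)$ with $D=W[C]$. Since $\chi D(W)=\chi C$ for $C\in\sigma(W)$, our last term is at most $\psi(W[C])/2$. For $A\in\sigma(W)$ the choice $C=A$ gives half of their first bound, $\psi(W[A])$. Taking the infimum over all $C$ with $P(A\triangle C)\le c$ gives half of their second bound, $2c+\inf_C\psi(W[C])$.

\section{Optimal $\cH$-independent features}\label{sec:best}
We come to the main theorem. Let $\mY\in\cL^2(\cH)$ and put
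\[
\mZ=\mY-E^S\mY+E\mY\in\cL^2(\cH).
\]
For $h\in\cH$ write $y=\langle h,\mY\rangle$ and $z=\langle h,\mZ\rangle$. By \eqref{eq:scalar},
\begin{equation}\label{eq:z}
y-z=E^Sy-Ey\quad\text{a.s.}
\end{equation}
Applying $E^S$ gives $E^Sz=Ey$, so $\mZ$ is $\cH$-independent of $S$ by \eqref{eq:const}. It remains to compare $\mZ$ with the other candidates.

\begin{prop}[Main theorem]\label{prop:main}
Let $\mY\in\cL^2(\cH)$ and $\mZ=\mY-E^S\mY+E\mY$. If $\mZ'\in\cL^2(\cH)$ is $\cH$-independent of $S$, then
\begin{align}
E\langle h,\mY-\mZ'\rangle^2&=E\langle h,\mY-\mZ\rangle^2+E\langle h,\mZ-\mZ'\rangle^2\qquad\text{for all }h\in\cH,\label{eq:dir}\\
E\|\mY-\mZ'\|^2&=E\|\mY-\mZ\|^2+E\|\mZ-\mZ'\|^2.\label{eq:pyth}
\end{align}
In particular, $\mZ$ solves Problem~\ref{prob:main}, and every solution equals $\mZ$ almost surely.
\end{prop}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\paragraph{Effect on a predictor.}
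Identity \eqref{eq:dir} says more than optimality in norm. Take $\mY=\phi(X)$ and a predictor $h\in\cH$. Whichever $\cH$-independent features $\mZ'$ are used, the predictions change by
\[
E\bigl(h(X)-\langle h,\mZ'\rangle\bigr)^2\ge\Var\bigl(E^Sh(X)\bigr),
\]
and $\mZ$ attains this bound for every $h$ simultaneously. Knowing the predictor in advance would therefore not help in choosing the features.

\section{Estimating oblivious features from data}\label{sec:est}
In practice $E^S\phi(X)$ has to be estimated from i.i.d.\ copies $(X_1,S_1),\dots,(X_n,S_n)$ of $(X,S)$, which we take to be independent of $(X,S)$. We recall the estimator of GK and then bound its error.

\subsection{The estimator}
Fix a finite measurable partition $\wp$ of $\mathbb S$, and discard the cells which $S$ visits with probability zero. For $B\in\wp$ let $\hat m_B$ be the average of those $\phi(X_i)$ for which $S_i\in B$, with $\hat m_B=0$ if there are none. The plug-in estimator and its error $R_n\ge0$ are given by
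\[
E_n^S\phi(X)=\sum_{B\in\wp}\hat m_B\,\chi\{S\in B\},\qquad
R_n^2=E\bigl(\|E_n^S\phi(X)-E^S\phi(X)\|^2\bigm|(X_i,S_i)_{i\le n}\bigr).
\]

\subsection{Bounding the estimation error}
GK write the norm as a supremum over the unit ball of $\cH$, which calls for uniform limit theorems. If it is written as the sum \eqref{eq:parseval} instead, one only needs the variance of an average.

\begin{prop}\label{prop:est}
Suppose that $E^S\phi(X)=g(S)$ a.s., where $\|g(s)-g(s')\|\le\eta$ whenever $s$ and $s'$ lie in the same cell of $\wp$. With $V=\sum_{B\in\wp}E(\|\phi(X)\|^2\mid S\in B)$ we have
\[
(ER_n^2)^{1/2}\le\eta+\sqrt{\frac{2V}{n+1}} .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:est}.
\end{proof}

By Markov's inequality this yields rates in probability in both cases considered by GK. Their Donsker assumptions are not needed (see also Appendix~\ref{app:donsker}).

\paragraph{Case 1: $\mathbb S$ is finite.}
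Partition $\mathbb S$ into singletons. Then $\eta=0$, and $V$ is finite and does not depend on $n$. Hence $R_n=O_P(n^{-1/2})$, which is Proposition~5 of GK.

\paragraph{Case 2: $\mathbb S=[0,1]^d$.}
Suppose that $g$ is $L$-Lipschitz and that $S$ has a density bounded below by $b>0$. Partition $\mathbb S$ into cubes of side $1/\ell$. Each cube has diameter $\sqrt d/\ell$ and probability at least $b\ell^{-d}$. Therefore $V\le\ell^d\|\phi(X)\|_2^2/b$ and
\[
(ER_n^2)^{1/2}\le\frac{L\sqrt d}{\ell}+\|\phi(X)\|_2\sqrt{\frac{2\ell^d}{b(n+1)}} .
\]
The choice $\ell=\lfloor n^{1/(2d+2)}\rfloor$ made by GK gives $R_n=O_P(n^{-1/(2d+2)})$, which is their Proposition~6. The choice $\ell=\lfloor n^{1/(d+2)}\rfloor$ gives $R_n=O_P(n^{-1/(d+2)})$, the familiar rate for real-valued Lipschitz regression. For a bounded kernel the density assumption can be dropped, because then $V\le\ell^d\sup_xk(x,x)$.

\section{Discussion}
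We have derived the optimality of oblivious features from a one-dimensional identity. The reduction works because the constraint acts on each direction of $\cH$ separately and the loss is a sum over directions. Full independence is a condition on the joint law of the coordinates and does not split in this way. The geometry of the kernel enters only when the two notions are compared, through $\delta$ and the approximation of indicators in Proposition~\ref{prop:dep}. Bounding that approximation error for specific kernels is a question raised by GK which we have not addressed.

\appendix

\section{Existence of Hilbert-space-valued conditional expectations}\label{app:exist}
Let $\mY\in\cL^2(\cH)$ and $y_j=\langle e_j,\mY\rangle$. By Jensen's inequality and \eqref{eq:parseval},
\[
E\sum_j(E^Sy_j)^2\le\sum_jEy_j^2=E\|\mY\|^2<\infty .
\]
So the series $E^S\mY:=\sum_j(E^Sy_j)e_j$ converges almost surely. Setting it to zero where it diverges, we obtain a $\sigma(S)$-measurable element of $\cL^2(\cH)$. The maps $h\mapsto\langle h,E^S\mY\rangle$ and $h\mapsto E^S\langle h,\mY\rangle$ are bounded and linear from $\cH$ to $L^2(P)$. They agree on the basis, and hence everywhere, which is the second identity in \eqref{eq:scalar}. Conversely, that identity determines the countably many coordinates of $E^S\mY$ almost surely, so this is the usual conditional expectation. Taking $S$ constant gives $E\mY$.

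\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:select}}\label{app:select}
\begin{proof}
The function $\|\phi(x)-\phi(x')\|^2=k(x,x)-2k(x,x')+k(x',x')$ is continuous, and it is positive for $x\ne x'$. Thus $\phi$ is a continuous injection of a compact space into a metric space, and hence a homeomorphism onto the compact set $\cM$.

Every non-empty compact metric space is a continuous image of the Cantor set $K\subset[0,1]$ \citep[Theorem~4.18]{KEC95}. Fix a continuous surjection $p:K\to\cM$. For $h\in\cH$, the minimizers of $t\mapsto\|h-p(t)\|$ form a non-empty compact subset of $K$; let $\tau(h)$ be the smallest. For $a\ge0$ the set $\cM_a=p[K\cap[0,a]]$ is non-empty and compact, so
\[
\{h:\tau(h)\le a\}=\{h:\dist(h,\cM_a)=\dist(h,\cM)\}.
\]
This set is closed because distance functions are continuous. Hence $\tau$ is Borel, and $W=\phi^{-1}(p(\tau(\mZ+h^*)))$ is $\sigma(\mZ)$-measurable. The variable $\phi(W)$ is bounded, and by construction $\|\mZ+h^*-\phi(W)\|=\dist(\mZ+h^*,\cM)$ everywhere on $\Omega$.
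\end{proof}

\subsection{Proof of Proposition~\ref{prop:dep}}\label{app:dep}
\begin{proof}
Let $u=\chi B-P(B)$, so that $Eu=0$, $|u|\le1$ and $\|u\|_2\le1/2$. For $f\in\cH$, \eqref{eq:key} and \eqref{eq:const} give $E(u\langle f,\mZ+h^*\rangle)=0$. Since $f(W)=\langle f,\phi(W)\rangle$, it follows that
\[
E(u\,\chi A)=E\bigl(u(\chi A-\chi C)\bigr)+E\bigl(u(\chi C-f(W))\bigr)+E\bigl(u\langle f,\phi(W)-\mZ-h^*\rangle\bigr).
\]
The left side is $P(A\cap B)-P(A)P(B)$. In absolute value, the first term on the right is at most $P(A\triangle C)$. By the Cauchy--Schwarz inequality the other two are at most $\frac12\|\chi C-f(W)\|_2$ and $\frac12\delta\|f\|$. Now take the infimum over $f$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main} (main theorem)}\label{app:main}
\begin{proof}
Fix $h\in\cH$, and let $y,z,z'\in\cL^2$ be the inner products of $h$ with $\mY,\mZ,\mZ'$. By \eqref{eq:z}, $y-z$ is almost surely equal to a centered $\sigma(S)$-measurable variable. By \eqref{eq:const}, $E^S(z-z')$ is almost surely constant. Hence $E((y-z)(z-z'))=0$ by \eqref{eq:key}, and expanding the square of $y-z'=(y-z)+(z-z')$ gives \eqref{eq:dir}.

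Summing \eqref{eq:dir} over $h=e_j$ and using \eqref{eq:parseval} gives \eqref{eq:pyth}. The last term of \eqref{eq:pyth} is non-negative, and it vanishes only if $\mZ'=\mZ$ almost surely.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:est}}\label{app:est}
\begin{proof}
For $B\in\wp$ put $p_B=P(S\in B)$, $m_B=E(\phi(X)\mid S\in B)$ and $v_B=E(\|\phi(X)\|^2\mid S\in B)$. Let $\bm M=\sum_Bm_B\,\chi\{S\in B\}$.

\textbf{(a)} Since $\{S\in B\}\in\sigma(S)$, we have $m_B=E(g(S)\mid S\in B)$. For $s\in B$ this gives
\[
\|g(s)-m_B\|\le E\bigl(\|g(s)-g(S)\|\bigm| S\in B\bigr)\le\eta .
\]
Hence $\|E^S\phi(X)-\bm M\|_2\le\eta$.

\textbf{(b)} Fix $B$, condition on the set $\{i:S_i\in B\}$, and let $N$ be its size. If $N\ge1$, then $\hat m_B$ is an average of $N$ independent variables with mean $m_B$ and expected squared norm $v_B$. Adding the variances of its coordinates shows that its conditional mean squared error is $(v_B-\|m_B\|^2)/N$. If $N=0$, the squared error is $\|m_B\|^2\le v_B$. In both cases the result is at most $2v_B/(N+1)$. As $N$ is binomial with parameters $n$ and $p_B$,
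\[
E\frac1{N+1}=\int_0^1E\,t^N\,dt=\int_0^1(1-p_B+p_Bt)^n\,dt\le\frac1{(n+1)p_B}.
\]
Because $S$ is independent of the sample, we obtain
\[
\|E_n^S\phi(X)-\bm M\|_2^2=\sum_{B\in\wp}p_B\,E\|\hat m_B-m_B\|^2\le\frac{2V}{n+1}.
\]
Finally, $(ER_n^2)^{1/2}=\|E_n^S\phi(X)-E^S\phi(X)\|_2$, so the claim follows from (a), (b) and the triangle inequality.
\end{proof}

\section{Comparison with the Donsker assumptions}\label{app:donsker}
This appendix is not used in any of the proofs above. Propositions~5 and~6 of GK do not repeat the condition $\phi(X)\in\cL^2(\cH)$. We check that, for integrable $\phi(X)$, it follows from their hypotheses, so that Section~\ref{sec:est} loses no generality.

GK assume that the functions $(x,s)\mapsto h(x)\chi B(s)$, with $\|h\|\le1$ and $B$ ranging over the cells, form a Donsker class. The limiting Gaussian process then has bounded paths. Summing it over the cells of one partition gives a centered Gaussian process $G$ on the unit ball of $\cH$, with bounded paths and covariance $\Cov(h(X),h'(X))$. For every finitely supported rational sequence $(a_j)$ with $\sum_ja_j^2\le1$ we have $G(\sum_ja_je_j)=\sum_ja_jG(e_j)$ a.s., since the difference has variance zero. Hence $\sum_jG(e_j)^2\le\sup_hG(h)^2<\infty$ a.s., and $\sum_jG(e_j)e_j$ is a Gaussian element of $\cH$. The norm of a Gaussian element of a separable Banach space has finite moments of all orders \citep{FER70}. Therefore
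\[
E\|\phi(X)-E\phi(X)\|^2=\sum_j\Var(e_j(X))=\sum_jEG(e_j)^2<\infty .
\]

\end{document}
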